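# Goal-Oriented Zero-Delay Coding with Unrestricted Encoders: Bounds and Asymptotics for the Distortion–Classification–Power Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian sample is sent in one use of a Gaussian channel to a receiver that must estimate it and classify its sign. The resulting trade-off has been characterized for a two-parameter family of piecewise linear encoders. We study it over all measurable encoders. An optimal encoder exists, and in the interior of the Pareto range it strictly outperforms that family. We determine the optimal distortion within an absolute factor at every signal-to-noise ratio (SNR), and find its leading-order behavior at low and high SNR. At high SNR, this behavior depends on the amplitude left over once classification is served. If that margin diverges, the unique solution of a companding equation gives the exact constant. If it converges, the limit is the value of a simpler variational problem, and the piecewise linear family can lose a factor larger than 1.5.

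**Index Terms**—Joint source-channel coding, classification, companding, converse bounds.

## I. Introduction

When a measurement must be delivered without delay, the transmitter maps each sample directly to a channel input. For a Gaussian source on an additive white Gaussian noise (AWGN) channel, a linear map minimizes the mean squared error (MSE) [1]. Outside such matched cases, joint source-channel coding (JSCC) at zero delay relies mostly on necessary conditions and numerical optimization [2].

In goal-oriented communication the receiver also has a decision to make [3]. The interplay between compression and classification has been studied through quantizer design [4] and, recently, rate-distortion bounds [5]. For modulation over many channel uses, estimation accuracy has been traded against an outage exponent [6].

The closest work is that of Enttsel, Wang, Mangia, Rovatti and Gündüz [7], who formulated the zero-delay distortion-classification-power (DCP) problem. Their main theorem selects the best encoder of the form $\alpha x+\beta\operatorname{sign}(x)$ for a Gaussian source whose class is its sign. Their experiments indicate that this family is close to optimal without being optimal. To our knowledge, neither observation has been proved, and no converse for this problem has accounted for the classification target.

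This paper removes the restriction on the encoder. Theorem 1 holds at every SNR. It shows that the family of [7] is strictly suboptimal in the interior of the Pareto range, and that it never loses more than a factor 29. Theorem 2 gives the high-SNR trade-off with a matching converse, and its companding law extends to a class of symmetric unimodal sources. Proposition 1 quantifies the high-SNR loss of the family, while Theorem 3 shows that the family is optimal to first order at low SNR. We do not find the exact optimum at a fixed finite SNR, nor prove that its encoder is unique or monotone. Appendices A and B contain the proofs.

## II. Problem setup

After normalization, the source $X$ and the noise $Z$ are independent standard Gaussians, and the class is $C=\mathbf 1\{X>0\}$. The encoder sends $Y=g(X)$. The decoder $h$ and the classifier $\gamma$ observe $W=Y+Z$. With $S>0$ denoting the SNR, the problem of [7] is

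$$
D^\star=\inf_{g,h,\gamma}\mathbb E(X-h(W))^2\quad\text{s.t.}\quad \Pr\{\gamma(W)\ne C\}\le P_e,\quad \mathbb EY^2\le S, \tag{DCP}
$$

over all measurable maps. We write $D_{\rm PL}$ for the same infimum restricted to

$$
g(x)=\alpha x+\beta\operatorname{sign}(x),\qquad\alpha,\beta\ge0. \tag{1}
$$

This restricted problem is the subject of [7, Theorem 1].

Let $\phi$, $\Phi$ and $Q$ be the standard normal density, distribution function and tail. For the Gaussian source we always take $P_e$ in the Pareto range

$$
Q(\sqrt S)\le P_e\le \operatorname{arccot}(\sqrt S)/\pi, \tag{2}
$$

whose ends are the risks of the sign encoder and the linear encoder [7]. Define

$$
b=Q^{-1}(P_e),\qquad \Delta=\sqrt S-b\ge 0.
$$

Antipodal signaling needs amplitude $b$ to meet the target, so we call $\Delta$ the *margin*. Throughout, $\Sigma=\operatorname{sign}(X)$, $U=|X|$, $m=\sqrt{2/\pi}$, and logarithms are natural.

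## III. Arbitrary SNR

### A. Preliminaries

For a function $u$, write $\bar u(y)=\mathbb Eu(y+Z)$. A general classifier can have arbitrary decision regions. We describe it through

$$
\zeta(y)=\Phi^{-1}(\bar\gamma(y)),\qquad R=\Sigma\,\zeta(Y),
$$

so that its risk is $\mathbb EQ(R)$. A feasible $\gamma$ is not almost everywhere (a.e.) constant, because $P_e<1/2$. Hence $\zeta$ is finite. For the encoders (1), the Bayes classifier is $\mathbf 1\{w>0\}$ [7, Lemma 2], and $R=\alpha U+\beta$.

### B. Main results

We begin with one property of each component. The proofs for this subsection are in Appendix A.

**Lemma 1 (Decoder).** *For any encoder of power at most $S$, possibly randomized, $h(w)=\mathbb E[X\mid W=w]$ is smooth and $h(w)^2\le 2\log2+4(w^2+S)$.*

**Lemma 2 (Classifier).** *For any feasible scheme, $\zeta$ is 1-Lipschitz. Moreover, for $u\ge0$,*

$$
\mathbb EQ(R-u)\le Q(b-u),\qquad \Pr\{R<b-u\}\le e^{-ub+u^2/2}. \tag{3}
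$$

The Lipschitz property is known from randomized smoothing [8]. For large $b$, it forces most inputs of opposite classes to lie nearly $2b$ or more apart.

**Lemma 3 (Encoder).** *The infimum in (DCP) is attained, and private randomization at the encoder does not lower it. For every optimal $(g,h,\gamma)$ there are $\lambda_0,\lambda_1,\lambda_2\ge0$, not all zero, such that for a.e. $x$ the value $g(x)$ minimizes*

$$
\ell(x,y)=\lambda_0\mathbb E(x-h(y+Z))^2+\lambda_1y^2+\lambda_2Q(\operatorname{sign}(x)\zeta(y))
$$

*over $y\in\mathbb R$.*

This adds a classification term to the optimality condition of [2]. The three lemmas yield our first theorem.

**Theorem 1 (Unrestricted DCP).** *Let the source be Gaussian and $S>0$.*

*(a) For every $P_e$ in (2),*

$$
\frac1{(2\Delta+5)^2}\le D^\star\le D_{\rm PL}\le\frac1{1+\Delta^2}. \tag{4}
$$

*In particular, $D_{\rm PL}\le29D^\star$.*

*(b) If both inequalities in (2) are strict, no optimal encoder agrees with a nonconstant polynomial on a set of positive measure, and $D^\star<D_{\rm PL}$.*

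Thus the margin alone fixes the order of the distortion. Part (b) uses analyticity of the optimality condition, as Wu and Verdú did for Witsenhausen's problem [9]. See [10] for stronger recent results on that problem. Here we must also handle the classifier, and we cannot assume a monotone encoder.

## IV. High and low SNR

### A. Preliminaries

Let $\mathcal P$ be the set of even, continuous, positive densities that are nonincreasing on $[0,\infty)$ and have finite variance. Problem (DCP) and Lemma 2 apply unchanged to a source with density $p\in\mathcal P$ and $P_e<1/2$.

For $f\ge0$, the encoder

$$
g(x)=\operatorname{sign}(x)\,[\,b+\Delta f(|x|)\,] \tag{5}
$$

meets the classification target. Put $c_r(y)=2ry+(1-r)y^2$. For $\Delta>0$, (5) meets the power constraint exactly when $\mathbb Ec_r(f(U))\le1+r$ with $r=b/\sqrt S$. This leads us to define, for $r\in[0,1]$,

$$
\kappa(r)=\inf\left\{\mathbb E\,f'(U)^{-2}:\ \mathbb Ec_r(f(U))\le1+r\right\}, \tag{6}
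$$

over locally absolutely continuous $f$ with $f(0)=0$ and $f'>0$ a.e. The objective is Bennett's companding integral [11].

For a bounded margin, the relevant quantity is

$$
\mathcal D(\delta)=\inf\left\{\operatorname{mmse}(X\mid\Sigma,f(X)+Z):\ f\ge0,\ \mathbb Ef(X)\le\delta\right\},
$$

where mmse denotes the minimum MSE. In this problem the class is known, and the channel has a nonnegative input with a constraint on its mean.

Finally, let $M=Q/\phi$ be the Mills ratio, and let $a(r)$ be the positive root of $2rma+(1-r)a^2=1+r$.

### B. Main results

The first result is the design rule. The proofs for this subsection are in Appendix B.

**Lemma 4 (Compander).** *For $p\in\mathcal P$ and $r\in[0,1]$, problem (6) has a unique minimizer $f_r$. It is the only $C^1$ function with $f(0)=0$ and $f'>0$ that satisfies, for some $\mu>0$,*

$$
\frac{p(x)}{f'(x)^3}=\mu\int_x^\infty[r+(1-r)f(u)]\,p(u)\,du,\qquad \mathbb Ec_r(f(U))=1+r. \tag{7}
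$$

For the Gaussian source, both corner cases are explicit. At $r=0$, we have $f_0(x)=x$ and $\kappa(0)=1$. At $r=1$,

$$
f_1'(x)=\frac{M(x)^{-1/3}}{\mathbb E[M(U)^{2/3}]},\qquad \kappa(1)=\left(\mathbb E[M(U)^{2/3}]\right)^3. \tag{8}
$$

**Theorem 2 (DCP solution at high SNR).**

*(a) Let the source have density $p\in\mathcal P$. If $b\to\infty$, $\Delta\to\infty$ and $b/\sqrt S\to r\in[0,1]$, then*

$$
\Delta^2D^\star\to\kappa(r).
$$

*(b) Let the source be Gaussian. If $S\to\infty$ and $\Delta\to\delta<\infty$, then $D^\star\to\mathcal D(\delta)$.*

Within (2), $S\to\infty$ forces $b\to\infty$. Every high-SNR sequence in the Gaussian Pareto range therefore has a subsequence covered by Theorem 2. The limit in (a) is approached by encoders (5) with $f$ approximating $f_r$.

We can now measure the cost of restricting the encoder to (1).

**Proposition 1 (Loss of the piecewise linear family).** *Let the source be Gaussian.*

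*(a) In the regime of Theorem 2(a), $D_{\rm PL}/D^\star\to 1/[a(r)^2\kappa(r)]$. This limit exceeds 1 exactly when $r>0$. It is largest at $r=1$, where it equals $m^2/\kappa(1)\le\frac\pi2\log2<1.09$.*

*(b) If $S\to\infty$ with $\Delta=8Q(3/2)$, then $\liminf D_{\rm PL}/D^\star>1.5$.*

At low SNR, the restriction costs nothing to first order.

**Theorem 3 (DCP solution at low SNR).** *Let the source be Gaussian, $S\to0$ and $b/\sqrt S\to r$. Then $r\in[m,1]$ by (2), and both $D^\star$ and $D_{\rm PL}$ equal*

$$
1-S\left(mr+\sqrt{(1-m^2)(1-r^2)}\right)^2+o(S).
$$

## V. Numerical results

Table I evaluates the high-SNR formulas for the Gaussian source. The value $\kappa(1)\approx0.617$ comes from quadrature of (8) and is not used in any proof. The last row follows from closed-form bounds in Appendix B.

| Regime | $D^\star$ | $D_{\rm PL}$ | Ratio |
|---|---|---|---|
| $\Delta\to\infty$, $r=0$ | $1/\Delta^2$ | $1/\Delta^2$ | $1$ |
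| $\Delta\to\infty$, $r=1$ | $0.617/\Delta^2$ | $0.637/\Delta^2$ | $1.03$ |
| $\Delta=8Q(3/2)\approx0.534$ | $<0.198$ | $>0.300$ | $>1.5$ |

*Table I: Leading-order distortion as $S\to\infty$.*

The family (1) loses only a few percent when the margin is large. In the last row, a four-level encoder does much better, because it spends the small margin on the few samples with $|X|>3/2$.

## VI. Conclusion

For a Gaussian source classified by its sign, we determined the unrestricted DCP distortion within an absolute factor and characterized its leading-order behavior at low and high SNR. The piecewise linear design of [7] is strictly suboptimal in the interior of the Pareto range, and its worst-case loss factor lies between 1.5 and 29. The exact worst case, an explicit form of $\mathcal D(\delta)$, and uniqueness of the optimal encoder at finite SNR remain open.

## Appendix A

### Proof of Lemma 1

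We have $h(w)=\mathbb E[X\phi(w-Y)]/p_W(w)$ with $p_W(w)=\mathbb E\phi(w-Y)$. Numerator and denominator are smooth. Jensen's inequality gives

$$
p_W(w)\ge\phi(0)e^{-\mathbb E(w-Y)^2/2}\ge\phi(0)e^{-w^2-S}. \tag{9}
$$

It also gives $e^{h(w)^2/4}\le\mathbb E[e^{X^2/4}\mid W=w]\le\sqrt2\,\phi(0)/p_W(w)$. Combining the two proves the bound. ∎

### Proof of Lemma 2

By the Neyman–Pearson lemma, if $t:\mathbb R\to[0,1]$ satisfies $\mathbb Et(Z)\le\Phi(s)$, then $\mathbb Et(Z+u)\le\Phi(s+|u|)$. The choice $t(z)=\gamma(y+z)$ shows that $\zeta$ is 1-Lipschitz. The choice $t(z)=\Pr\{R<z\}$ gives the first inequality in (3).

Markov's inequality gives $\Pr\{R<b-u\}\le Q(b)/Q(b-u)$. The second inequality in (3) now follows from

$$
Q(b)=\int_{b-u}^\infty\phi(z)e^{-uz-u^2/2}dz\le e^{-ub+u^2/2}Q(b-u).\qquad∎
$$

### Proof of Lemma 3

*Existence among randomized encoders.* The joint laws of $(X,Y)$ with the given $X$-marginal and $\mathbb EY^2\le S$ form a weakly compact set. For $j=0,1,2$, put

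$$
n_j(w)=\mathbb E[X^j\phi(w-Y)],\qquad s(w)=\mathbb E[\Sigma\phi(w-Y)].
$$

For each $w$ these are continuous in the law, because the $X$-marginal is fixed and has no atom at zero. The minimum MSE and the Bayes risk are

$$
\int(n_2-n_1^2/n_0)\,dw\qquad\text{and}\qquad\tfrac12\int(n_0-|s|)\,dw.
$$

Both integrands are nonnegative, so Fatou's lemma makes both functionals lower semicontinuous. The sign encoder is feasible. Hence a randomized optimum exists.

*Removing randomization.* We argue as in [12]. Fix the optimal $h$ and $\gamma$. Let $K\subset\mathbb R^3$ be the set of triples (distortion, power, risk) of deterministic finite-power encoders with this receiver. These triples are finite by Lemma 1.

Two encoders can be spliced along any measurable set of source values. Since the range of a nonatomic $\mathbb R^3$-valued measure is convex (Lyapunov's theorem), $K$ is convex. A randomized encoder is a mixture of deterministic ones, so its triple is the mean of a $K$-valued random vector. In finite dimensions such a mean belongs to $K$. Thus a deterministic encoder attains the randomized optimum.

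*Multipliers.* Now take any optimal $(g,h,\gamma)$, with $h$ the conditional mean, and define $K$ as above. It is disjoint from the open orthant below $(D^\star,S,P_e)$. Separation gives a nonzero $\lambda\ge0$ with

$$
\lambda\cdot k\ge\lambda\cdot(D^\star,S,P_e)\qquad\text{for all }k\in K. \tag{10}
$$

Consequently $g$ minimizes $\mathbb E\ell(X,g(X))$. For each rational $y$, the set $\{x:\ell(x,y)<\ell(x,g(x))\}$ is null, since otherwise we could replace $g$ by $y$ there. Continuity in $y$ completes the proof. ∎

### Proof of Theorem 1(a)

*Upper bound.* The encoder (1) with $\alpha=\Delta$ and $\beta=b$ has risk at most $Q(b)$ and power at most $(\Delta+b)^2=S$. Define the soft threshold

$$
T_b(w)=\operatorname{sign}(w)(|w|-b)_+,
$$

and let $N=T_b(W)-\Delta X$. Since $T_b$ is 1-Lipschitz, $|N|\le|Z|$. Also, $N\ge Z$ when $X>0$, and $N\le Z$ when $X<0$. Hence $\mathbb E[XN]\ge0$. With $k=\Delta/(1+\Delta^2)$,

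$$
\mathbb E(X-kT_b(W))^2=\mathbb E\big((1-k\Delta)X-kN\big)^2\le(1-k\Delta)^2+k^2=\frac1{1+\Delta^2}.
$$

*Lower bound.* Consider a feasible scheme with distortion $D$, and let $H$ denote differential entropy. The Gaussian rate-distortion bound gives

$$
D\ge e^{-2I(X;W)}=2\pi e\,e^{-2H(W)}\ge\frac1{1+S}. \tag{11}
$$

We may therefore assume $\sqrt{S+1}>2\Delta+5$. Then $\sqrt{S+1}-\sqrt S<0.102$ and $b>4.8$, so $2bQ(b)<0.001$.

We bound $H(W)$ by shrinking the part of the output axis where $|\zeta|$ is small. Define

$$
\omega(u)=e^{-(b-|u|)_+/2},\qquad \Psi(u)=\int_0^u(1-\omega),\qquad A(w)=\int_0^w\omega(\zeta(v))\,dv.
$$

The map $A$ is a $C^1$ diffeomorphism. A change of variables and the Laplace maximum-entropy bound give

$$
H(W)\le\log\big(2e\,\mathbb E|A(W)|\big)+\tfrac12\mathbb E(b-|\zeta(W)|)_+. \tag{12}
$$

Because $\zeta$ is 1-Lipschitz,

$$
|w|-|A(w)|=\left|\int_0^w[1-\omega(\zeta(v))]\,dv\right|\ge|\Psi(\zeta(w))-\Psi(\zeta(0))|.
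$$

The function $\Psi$ is odd and $\mathbb E\Sigma=0$. It follows that

$$
\mathbb E|A(W)|\le\sqrt{S+1}-\mathbb E\Psi(\Sigma\zeta(W)). \tag{13}
$$

Next, $\Sigma\zeta(W)\ge R-|Z|$. For $0\le s\le b$, Lemma 2 therefore gives

$$
\Pr\{\Sigma\zeta(W)<b-s\}\le2\,\mathbb EQ(R-b+s)\le2Q(s).
$$

Thus $\Xi=\min\{b,(b-\Sigma\zeta(W))_+\}$ is stochastically smaller than $|Z|$. As $(b-|\zeta(W)|)_+\le\Xi$, the last term of (12) is at most $m/2$.

For $0\le s\le b$ we have $\Psi(b-s)\ge b-s-2e^{-s/2}$, and $\Psi\ge-b$ everywhere. Hence

$$
\Psi(\Sigma\zeta(W))\ge b-\Xi-2e^{-\Xi/2}-b\,\mathbf 1\{\Sigma\zeta(W)<0\}.
$$

The function $s+2e^{-s/2}$ increases on $[0,\infty)$, and

$$
\mathbb E\big[|Z|+2e^{-|Z|/2}\big]=m+4e^{1/8}Q(1/2)<2.197.
$$

So (13) yields $\mathbb E|A(W)|\le\Delta+0.102+2.197+0.001=\Delta+2.3$. By (11) and (12),

$$
D\ge\frac{\pi}{2e^{1+m}(\Delta+2.3)^2}\ge\frac1{(2\Delta+5)^2},
$$

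since $\pi/(2e^{1+m})>1/4$. Finally, $(2\Delta+5)^2\le29(1+\Delta^2)$ by Cauchy–Schwarz. ∎

### Proof of Theorem 1(b)

Let $(g,h,\gamma)$ be optimal. By Lemma 1, the functions $\bar h$, $\overline{h^2}$ and $\bar\gamma$ extend to entire functions. Convolution with $\phi$ is injective on tempered distributions. Since $D^\star<1$ and $P_e<1/2$, neither $\bar h'$ nor $\bar\gamma'$ vanishes identically.

By Lemma 3, for a.e. $x$,

$$
2\lambda_0x\,\bar h'(g(x))=B_{\operatorname{sign}(x)}(g(x)), \tag{14}
$$

where

$$
B_\pm(y)=\lambda_0(\overline{h^2})'(y)+2\lambda_1y\mp\lambda_2\bar\gamma'(y).
$$

Suppose that $g$ equals a nonconstant polynomial $P$ on a set of positive measure. Reflecting the source if necessary, take this set in $(0,\infty)$. The identity theorem gives

$$
2\lambda_0x\,\bar h'(P(x))=B_+(P(x))\qquad\text{for all }x\in\mathbb C. \tag{15}
$$

*Step 1: $P$ is affine.* If $\lambda_0=0$, then $2\lambda_1y\equiv\lambda_2\bar\gamma'(y)$. On $\mathbb R$, the function $\bar\gamma'$ is bounded and not identically zero, so all multipliers would vanish. We may thus set $\lambda_0=1$.

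If $\deg P\ge2$, all but finitely many $y$ have two distinct complex preimages. Then (15) forces $\bar h'\equiv0$, which is false. Hence $P(x)=\alpha x+\beta$. Reflecting the channel if necessary, assume $\alpha>0$. With $\xi(y)=(y-\beta)/\alpha$, (15) becomes $2\xi\bar h'=B_+$.

*Step 2: $\lambda_2=0$.* For a tempered distribution $u(w)$, the function $y\bar u(y)$ is the convolution of $wu-u'$ with $\phi$. Deconvolving $2\xi\bar h'=B_+$ therefore gives

$$
2(\xi-h)h'-2h''/\alpha-2\lambda_1w=-\lambda_2\gamma'
$$

in the sense of distributions. The left side is smooth. If $\lambda_2>0$, the $\{0,1\}$-valued function $\gamma$ would agree a.e. with a smooth function, and so would be a.e. constant. Hence $\lambda_2=0$, $B_+=B_-$, and

$$
(Jh')'=-\alpha\lambda_1wJ,\qquad J(w)=\exp\left(-\alpha\int_0^w(\xi-h)\right).
$$

*Step 3: $h$ is nondecreasing.* The last equation shows that $Jh'$ does not increase as $w$ moves away from zero. Suppose $h'(w_0)<0$ for some $w_0\ge0$. Then $h'\le-c/J$ on $[w_0,\infty)$ for some $c>0$, and in particular $h\le h(w_0)$ there. This gives $1/J(w)\ge e^{w^2/2-O(w)}$ as $w\to\infty$, so $h$ violates the linear growth bound of Lemma 1. If $w_0<0$, the same argument applies on $(-\infty,w_0]$, where $h\ge h(w_0)$.

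Thus $h'\ge0$, and $\bar h'>0$ everywhere. Now (14) gives $x=\xi(g(x))$ for a.e. $x\in\mathbb R$. The encoder is affine with slope $\alpha\le\sqrt S$. Its Bayes risk is $\operatorname{arccot}(\alpha)/\pi>P_e$, a contradiction.

*Step 4: the inequality is strict.* The infimum $D_{\rm PL}$ is attained, by compactness and the semicontinuity shown in Lemma 3. Suppose it equals $D^\star$. By the preceding steps, the minimizer has $\alpha=0$. Its receiver is $h(w)=m\tanh(\beta w)$ and $\gamma(w)=\mathbf 1\{w>0\}$, with $\beta>0$.

Since $\bar h'(\beta)>0$, (14) forces $\lambda_0=0$. But for $b<\beta'<\sqrt S$, the encoder $\beta'\operatorname{sign}(x)$ meets both constraints strictly with this classifier. This contradicts (10). ∎

## Appendix B

### Proof of Lemma 4

Use $s=1/f'$ as the variable in the space $L^2$ of the law of $U$. The feasible set

$$
\left\{s\ge0:\ \mathbb Ec_r\left(\int_0^U\frac{dx}{s(x)}\right)\le1+r\right\}
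$$

is convex and contains all large constants. It is closed by Fatou's lemma. It therefore has a unique element of least norm, which defines $f_r$. The constraint is active, since otherwise $f_r$ could be scaled up.

Write $f=f_r$. For bounded measurable $v$, perturb $f'$ to $(1+t_1+t_2v)f'$. The objective and the constraint are smooth near $t_1=t_2=0$, and the constraint has positive derivative in $t_1$. The Lagrange rule gives

$$
\mathbb E[v(U)f'(U)^{-2}]=\frac\mu2\,\mathbb E\left[c_r'(f(U))\int_0^Uvf'\right],
$$

where $\mu>0$ is fixed by $v=1$. Fubini's theorem gives (7) a.e. In particular, $f'$ has a continuous positive version.

Conversely, let $f$ satisfy (7), and let $\tilde f$ be feasible. By convexity and Fubini's theorem, with all functions evaluated at $U$,

$$
\mathbb E\tilde f'^{-2}-\mathbb Ef'^{-2}\ge-2\mathbb E[f'^{-3}(\tilde f'-f')]=-\mu\mathbb E[c_r'(f)(\tilde f-f)]\ge\mu\mathbb E[c_r(f)-c_r(\tilde f)]\ge0.
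$$

Hence $f=f_r$. ∎

### Proof of Theorem 2(a)

*Achievability.* Fix $\varepsilon\in(0,1)$. Choose $\varepsilon'>0$ so that $(1-\varepsilon)f_r(x)+\varepsilon'x$ satisfies the constraint in (6) strictly. For $L>0$, set

$$
f(x)=(1-\varepsilon)f_r(\min\{x,L\})+\varepsilon'x.
$$

As $\mathbb Ef(U)^2<\infty$, the encoder (5) is eventually feasible. Extend $f$ to an odd function, and decode by $\hat X=f^{-1}(T_b(W)/\Delta)$.

We have $|T_b(W)-\Delta f(X)|\le|Z|$. Thus $\Delta|\hat X-X|$ is bounded by $|Z|/\varepsilon'$, and its upper limit is almost surely at most $|Z|/f'(U)$. The reverse Fatou lemma gives

$$
\limsup\Delta^2D^\star\le\frac{\kappa(r)}{(1-\varepsilon)^2}+\frac{\Pr\{U>L\}}{\varepsilon'^2}.
$$

Let $L\to\infty$ and then $\varepsilon\to0$.

*Converse.* Take any sequence of feasible schemes, with distortions $D$. Write $f=f_r$ and $\kappa=\kappa(r)$.

*Step 1: reduction to quantizers.* We express the noise as a mixture of uniform noises, a device used in channel simulation [13], [14]:

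$$
\phi(z)=\int_0^\infty\mathbf 1\{-t/2\le z<t/2\}\,\frac t4\phi(t/2)\,dt.
$$

For a step $t$ and an offset $\theta$, consider the cells $I_k=\theta+kt+[-t/2,t/2)$, $k\in\mathbb Z$. Then

$$
D=\int_0^\infty\frac t4\phi(t/2)\int_0^tD_{t,\theta}\,d\theta\,dt,\qquad D_{t,\theta}=\sum_k\mathbb E\big[(X-h(\theta+kt))^2;\,Y\in I_k\big].
$$

Since $\int_0^\infty t^4\phi(t/2)\,dt=48$, Fatou's lemma reduces the converse to

$$
\liminf\Delta^2D_{t,\theta}\ge\kappa t^2/12\qquad\text{for each fixed }(t,\theta). \tag{16}
$$

*Step 2: the power spent on separating the classes.* Let $G=\{R\ge b-1\}$. By (3), $\Pr(G^c)\le e^{1/2-b}$. Let $\Omega$ be the union of the cells that meet $\{|\zeta|\ge b-1\}$. For a median $y_0$ of $Y$, define

$$
A=\int_{y_0}^Y\mathbf 1_\Omega,\qquad\Gamma=\int_{y_0}^Y\mathbf 1_{\Omega^c}.
$$

Both are nondecreasing functions of $Y$, and $A+\Gamma=Y-y_0$.

For large $b$, let $\psi$ be $\zeta$ clipped at $\pm(b-1-t)$. It is 1-Lipschitz and constant on each cell of $\Omega$. Hence $|\Gamma|\ge|\psi(Y)-\psi(y_0)|$. Using $\mathbb E\Sigma=0$, we eventually have

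$$
\mathbb E|\Gamma|\ge\mathbb E[\Sigma\psi(Y)]\ge(b-1-t)(1-2\Pr(G^c))\ge b':=b-t-2>0.
$$

Let $\Sigma'$ be the sign of $Y-y_0$, with ties randomized so that $\mathbb E\Sigma'=0$. Conditionally on $\Sigma'$, the variables $A$ and $\Gamma$ have nonnegative covariance, being nondecreasing in $Y$. The covariance decomposition then gives

$$
\operatorname{Cov}(A,\Gamma)\ge\mathbb E[\Sigma'A]\,\mathbb E[\Sigma'\Gamma]=\mathbb E|A|\,\mathbb E|\Gamma|.
$$

Likewise, $\operatorname{Var}\Gamma\ge(\mathbb E|\Gamma|)^2$. Therefore

$$
S\ge\operatorname{Var}Y\ge\operatorname{Var}A+2b'\,\mathbb E|A|+b'^2. \tag{17}
$$

*Step 3: sorting the cells.* List the non-null events $G\cap\{Y\in I_k\}$ as $E_1,E_2,\dots$ in order of nonincreasing probability. Define $V=v_j:=t(j-2)_+/(2\Delta)$ on $E_j$, and $V=0$ elsewhere.

The map defining $A$ sends the cells of $\Omega$ to disjoint intervals of length $t$. An interval of length $2s$ meets at most $2s/t+2$ of them. For every real $z$ and $s\ge0$, it follows that

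$$
\Pr\{|A-z|\le s\}\le\Pr(G^c)+\sum_{j\le2s/t+2}\Pr(E_j)=\Pr\{\Delta V\le s\}.
$$

Apply this in (17), with $z=\mathbb EA$ and $z=0$. We obtain $\mathbb E(b'+\Delta V)^2\le S$, that is,

$$
\frac{2b'}{\sqrt S}\,\mathbb EV+\frac\Delta{\sqrt S}\,\mathbb EV^2\le\frac{\Delta+t+2}{\Delta}\left(1+\frac{b'}{\sqrt S}\right).
$$

Jensen's inequality gives $\mathbb EV\le1+o(1)$. If $r<1$, the display also bounds $\mathbb EV^2$, and if $r=1$, then $c_r$ has no quadratic term. In both cases,

$$
\limsup\mathbb Ec_r(V)\le1+r. \tag{18}
$$

*Step 4: the distortion of one cell.* Fix $L>0$ and $\varepsilon\in(0,1)$, and put $F(x)=\int_0^xp^{1/3}$. By continuity and positivity of $p$, there is $\tau_0>0$ such that

$$
(x-s)^2p(x)^{2/3}\ge(1-\varepsilon)\min\{|F(x)-F(s)|,\tau_0/2\}^2\qquad\text{for }x,s\in[-L,L].
$$

For $0\le\tau\le\tau_0$, we have $\min\{|u|,\tau_0/2\}^2\ge\tau^2/4-(\tau^2/4-u^2)_+$. The subtracted term has integral $\tau^3/6$ over $\mathbb R$. Integrating against $dF$ over any measurable $E\subset[-L,L]$ gives

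$$
\int_E(x-s)^2p(x)\,dx\ge\frac{1-\varepsilon}{12}\left(3\tau^2\int_Ep^{1/3}-2\tau^3\right). \tag{19}
$$

This extends to all real $s$, since projecting $s$ onto $[-L,L]$ cannot increase the left side.

*Step 5: a dual certificate.* Define $\chi(f(x))=p(x)^{1/3}/f'(x)$ for $x\ge0$. If $f$ is bounded, set $\chi=0$ beyond its range. By (7), $\chi$ is continuous and nonincreasing. Also,

$$
\int_0^\infty\chi^3=\frac\kappa2,\qquad(3\chi^2)'(y)=-\mu\,c_r'(y)\,p(f^{-1}(y))^{2/3},
$$

where the second identity holds on the range of $f$.

Since $p$ is nonincreasing on $[0,\infty)$, the function $y\mapsto3p(x)^{-2/3}\chi(y)^2+\mu c_r(y)$ is nonincreasing up to $f(|x|)$ and nondecreasing afterwards. Thus, for all $y\ge0$,

$$
3p(x)^{-2/3}\chi(y)^2+\mu c_r(y)\ge\Theta(x):=3f'(|x|)^{-2}+\mu c_r(f(|x|)). \tag{20}
$$

Apply (19) to the source values in $E_j\cap\{U\le L\}$, with $\tau=t\chi(v_j)/\Delta$. For large $\Delta$, this is at most $\tau_0$ for every $j$. Summing over $j$ gives

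$$
\frac{12\Delta^2D_{t,\theta}}{(1-\varepsilon)t^2}\ge3\,\mathbb E\big[p(X)^{-2/3}\chi(V)^2;\,G,\,U\le L\big]-\frac{2t}\Delta\sum_j\chi(v_j)^3.
$$

By monotonicity of $\chi$, the subtracted term is at most $4\int_0^\infty\chi^3+o(1)=2\kappa+o(1)$. By (18) and (20), the lower limit of the right side is therefore at least

$$
\mathbb E[\Theta(X);U\le L]-\mu(1+r)-2\kappa.
$$

Finally, $\mathbb E\Theta(X)=3\kappa+\mu(1+r)$. Letting $L\to\infty$ and $\varepsilon\to0$ proves (16). ∎

### Proof of Theorem 2(b)

For a fixed source, the minimum MSE is uniformly continuous in the total variation distance between joint laws. Indeed, clipping $X$ at $\pm L$ changes its square root by at most $\|(U-L)_+\|_2$. For the clipped source, a distance $\eta$ changes the minimum MSE by at most $4L^2\eta$.

Replacing $f$ by $\tilde f$ moves the law of $(X,f(X)+Z)$ by at most $\mathbb E\min\{1,|f(X)-\tilde f(X)|\}$. Scaling $f$ shows that $\mathcal D$ is continuous. Scaling and truncation show that, for $\delta>0$, it suffices to consider bounded $f$ with $\mathbb Ef(X)<\delta$.

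*Achievability.* Take such an $f$, or $f=0$ if $\delta=0$. The encoder $Y=\Sigma(b+f(X))$ is eventually feasible. Outside an event of probability at most $Q(b)$,

$$
(\operatorname{sign}W,\ |W|-b)=(\Sigma,\ f(X)+\Sigma Z).
$$

The variable $\Sigma Z$ is standard Gaussian and independent of $X$. Hence $\limsup D^\star\le\mathcal D(\delta)$.

*Converse.* For a feasible scheme, put $b_1=b-b^{-1/2}$ and $G=\{R\ge b_1\}$. By (3), $\varepsilon:=\Pr(G^c)=O(e^{-\sqrt b})$. For large $b$, the closed sets $\{\pm\zeta\ge b_1\}$ are nonempty and at distance at least $2b_1$. Let $y_\pm$ be points of these sets nearest to the origin.

On $G$ we have $Y^2\ge y_\Sigma^2$, and each class has probability at least $1/2-\varepsilon$ within $G$. The power constraint therefore gives

$$
(1-2\varepsilon)\left[\left(\frac{(y_+-y_-)^2}4-b_1^2\right)+\frac{(y_++y_-)^2}4\right]+\mathbb E[Y^2-y_\Sigma^2;G]\le S-(1-2\varepsilon)b_1^2. \tag{21}
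$$

The right side is $2b(\delta+o(1))$, and the three terms on the left are nonnegative. After a reflection of the channel, we thus have $y_\pm=\pm b(1+o(1))$.

On $G\cap\{\Sigma Y<0\}$, the input lies on the same side of zero as $y_{-\Sigma}$, at distance at least $2b_1$ from it. Hence $|Y|\ge(3-o(1))b$. By (21), this event has probability $O(1/b)$.

Set $f(X)=|Y|-|y_\Sigma|\ge0$ on the rest of $G$, and $f(X)=0$ elsewhere. On $G$ we have $2|y_\Sigma|f(X)\le Y^2-y_\Sigma^2$, so (21) gives $\mathbb Ef(X)\le\delta+o(1)$. With probability tending to one,

$$
\Sigma W-|y_\Sigma|=f(X)+\Sigma Z.
$$

Reveal $\Sigma$ to the decoder. The two continuity properties above give $\liminf D^\star\ge\mathcal D(\delta)$. ∎

### Proof of Proposition 1

We first collect three facts.

*Slope of a feasible encoder.* Let $\alpha_0=\Delta\,a(b/\sqrt S)$, so that $\|b+\alpha_0U\|_2=\sqrt S$. The pair $(\alpha_0,b)$ is feasible, and the decoder $T_b(w)/\alpha_0$ gives $D_{\rm PL}\le\alpha_0^{-2}$.

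For any feasible $(\alpha,\beta)$, (3) gives $\Pr\{\alpha U+\beta<b-b^{-1/2}\}\to0$ as $b\to\infty$. Hence $\beta\ge b-o(1+\alpha)$, and $\|b+\alpha U\|_2\le\sqrt S+o(1+\alpha)$. This norm is convex in $\alpha$, with slope $m$ at zero. Therefore

$$
\alpha\le(1+o(1))\alpha_0+o(1). \tag{22}
$$

*A weighted van Trees bound* (cf. [15]). Revealing $\Sigma$ reduces estimation under (1) to estimating $U$ from $\alpha U+Z$. Let $\hat U$ be the conditional mean, and let $q$ be bounded and Lipschitz with $q(0)=0$. Integration by parts in $u$ against $q(u)\phi(u)\phi(w-\alpha u)$ gives

$$
\mathbb E\big[(\hat U-U)\big(q'(U)-Uq(U)+\alpha Zq(U)\big)\big]=\mathbb Eq(U).
$$

By Cauchy–Schwarz, the distortion of (1) is at least

$$
\frac{(\mathbb Eq(U))^2}{\alpha^2\,\mathbb E[q(U)^2]+\mathbb E\big[(q'(U)-Uq(U))^2\big]}. \tag{23}
$$

*Moments of the Mills ratio.* We have $\mathbb EM(U)=2\int_0^\infty Q=m$. For $x\ge0$, polar coordinates give $Q(x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2\theta)}d\theta$. Consequently,

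$$
\mathbb E[M(U)^2]=2\int_0^\infty\frac{Q^2}\phi=2\int_0^{\pi/4}\tan\theta\,d\theta=\log2.
$$

*Part (a).* Use (22) and (23) with $q(u)=\min\{1,u/\varepsilon\}$, and then let $\varepsilon\to0$. Together with $D_{\rm PL}\le\alpha_0^{-2}$, this gives $\Delta^2D_{\rm PL}\to a^{-2}$, where $a=a(r)$.

Put $\omega=rM+(1-r)a$. The function $ax$ satisfies (7) exactly when $\omega$ is constant, that is, when $r=0$. By Lemma 4, $a^2\kappa(r)<1$ for $r>0$.

To bound the loss, note that $f=f_r$ and $ax$ both meet the constraint in (6) with equality. Convexity of $c_r$ gives $\mathbb E[c_r'(aU)(f(U)-aU)]\le0$. By Fubini's theorem, this reads $\mathbb E[f'(U)\omega(U)]\le a\,\mathbb E\omega(U)$.

Write $\|\omega\|_s=(\mathbb E[\omega(U)^s])^{1/s}$. Hölder's inequality now yields

$$
a^2\kappa(r)\ge\big(\|\omega\|_{2/3}/\|\omega\|_1\big)^2.
$$

By the reverse Minkowski inequality and $\|M\|_{2/3}\le m$,

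$$
\|\omega\|_{2/3}\ge r\|M\|_{2/3}+(1-r)a\ge\frac{\|M\|_{2/3}}m\,\|\omega\|_1.
$$

By (8), it follows that $a^2\kappa(r)\ge\kappa(1)/m^2$, with equality at $r=1$. Finally, Hölder's inequality $\|M\|_1^2\le\|M\|_{2/3}\|M\|_2$ gives $m^2/\kappa(1)\le(\log2)/m^2$.

*Part (b).* Let $\delta=8Q(3/2)$. Take $q=1-mM$, for which $q(0)=0$ and $q'(u)-uq(u)=m-u$. Since $a(1)=1/m$, (22) and (23) give

$$
\liminf D_{\rm PL}\ge\frac{(1-m^2)^2}{1-m^2+(\delta/m)^2(1-2m^2+m^2\log2)}>0.300.
$$

To bound $\mathcal D(\delta)$, take $f(x)=4\cdot\mathbf 1\{|x|>3/2\}$, whose mean is $\delta$. Estimate $U$ by the best affine function of $B=\mathbf 1\{f(X)+Z>2\}$. Here

$$
\mathbb EB=Q(2)+2Q(3/2)(1-2Q(2))\approx0.15029,
$$

$$
\operatorname{Cov}(U,B)=2(1-2Q(2))\big(\phi(3/2)-mQ(3/2)\big)\approx0.14549.
$$

Hence $\mathcal D(\delta)\le1-m^2-\operatorname{Cov}(U,B)^2/\operatorname{Var}B<0.198$. Theorem 2(b) completes the proof. ∎

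### Proof of Theorem 3

Put $\vartheta=\arccos m<\pi/4$ and $\varphi=\arccos r\in[0,\vartheta]$. We must show that $(1-D^\star)/S$ and $(1-D_{\rm PL})/S$ tend to $\cos^2(\vartheta-\varphi)$.

Let $X^\perp=(\Sigma-mX)/\sin\vartheta$. The variables $X$ and $X^\perp$ are centered and orthonormal, and $\Sigma=X\cos\vartheta+X^\perp\sin\vartheta$.

*Achievability.* For $0\le\psi\le\vartheta$, the encoder $Y=\sqrt S(X\cos\psi+X^\perp\sin\psi)$ belongs to (1). Its risk is

$$
\mathbb EQ(|Y|)=\tfrac12-\phi(0)\sqrt S\cos(\vartheta-\psi)+O(S^{3/2}).
$$

It is eventually feasible if $\psi>\vartheta-\varphi$, and always feasible if $\psi=\vartheta$. A linear decoder achieves $1-D=S\cos^2\psi/(1+S)$. Let $\psi\downarrow\vartheta-\varphi$, or take $\psi=\vartheta$ if $\varphi=0$.

*Converse.* Take any sequence of feasible schemes with conditional-mean decoders. Every classifier has $|\bar\gamma'|\le\phi(0)$ and $|\bar\gamma''|\le2$. Therefore

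$$
1-2Q(b)\le2\,\mathbb E[\Sigma\bar\gamma(Y)]\le2\phi(0)\,|\mathbb E[\Sigma Y]|+O(S).
$$

After a reflection of the channel, $\mathbb E[\Sigma Y]\ge b-O(S)$.

Pass to a subsequence along which $(\mathbb E[XY],\mathbb E[X^\perp Y])/\sqrt S\to(u,v)$. Then $u^2+v^2\le1$ and $u\cos\vartheta+v\sin\vartheta\ge r$. This region is the convex hull of the unit arc with angles in $[\vartheta-\varphi,\vartheta+\varphi]\subset[0,\pi/2]$. Hence $v\ge\sin(\vartheta-\varphi)\ge0$.

Let $\Lambda(s,t)=\log\mathbb Ee^{sX+tX^\perp}$. Fix a smooth, compactly supported $k$, and put $t(w)=v\sqrt S\,k(w)$. Applying the variational inequality for relative entropy to each posterior gives

$$
\frac S2\ge I(X;W)\ge\mathbb E\big[h(W)X+t(W)X^\perp-\Lambda(h(W),t(W))\big]. \tag{24}
$$

Outside the support of $k$, we have $\Lambda(h,0)=h^2/2$. On the support, $h=O(\sqrt S)$ by (9) and the bound

$$
|\mathbb E[X\phi(w-Y)]|=\big|\mathbb E\big[X(\phi(w-Y)-\phi(w))\big]\big|\le\sqrt S.
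$$

Thus $\Lambda(h,t)=(h^2+t^2)/2+O(S^{3/2})$ there.

The first-order Taylor remainder of $\bar k$ at zero is $O(\min\{y^2,|y|\})=O(|y|^{3/2})$. Hölder's inequality therefore gives

$$
\mathbb E[k(W)X^\perp]=\mathbb E[Zk(Z)]\,\mathbb E[X^\perp Y]+O(S^{3/4}).
$$

Also, $\mathbb E[k(W)^2]\to\mathbb E[k(Z)^2]$ and $\mathbb E[h(W)X]=\mathbb E[h(W)^2]=1-D$. Substituting in (24),

$$
\limsup\frac{1-D}S\le1-v^2\big(2\,\mathbb E[Zk(Z)]-\mathbb E[k(Z)^2]\big).
$$

Let $k(Z)\to Z$ in $L^2$. The right side tends to $1-v^2\le\cos^2(\vartheta-\varphi)$. Every subsequence has a further subsequence of this kind, so the bound holds for the whole sequence. ∎
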